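# The Limits of Fast Distributed Scheduling, and a Sharp Threshold for Nested Two-Choice Jobs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we ask how far the distributed scheduling algorithm of Panconesi and Sozio can be improved. Let $c=2\sqrt2-2\approx0.828$. We prove that, for every fixed $\epsilon>0$, collecting a $c+\epsilon$ fraction of the optimum profit takes $\Omega(\log n)$ rounds on $n$ processors, even with randomization and unbounded messages. The hard inputs are *nested two-choice*: each processor has one job and at most two resources, each job fills its time window, and any two windows are disjoint or nested. For this class the constant is exact. We give a randomized algorithm with expected ratio $c-\epsilon$ that takes $O(1/\epsilon^2)$ rounds, whatever the network, lengths and profits. Finally, for some constant $\delta>0$, ratio $1-\delta$ takes $n/\mathrm{polylog}\,n$ rounds on the same class if messages have polylogarithmic size.

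**Keywords:** Distributed Algorithms, Scheduling, Lower Bounds, Randomized Rounding

## 1. INTRODUCTION

In this paper we prove lower bounds for the scheduling problem of Panconesi and Sozio [21], and we show that one of them is exact on a natural class of inputs.

Informally, the problem is as follows (see § 2 for details). Processors hold jobs, and each processor has access to some resources. A job has a profit, a length and a time window, and a resource runs one job at a time, without preemption. Communication proceeds in synchronous rounds between processors that have a resource in common. The aim is a schedule of maximum profit.

The algorithm of [21] has ratio $1/(20+\epsilon)$. Its messages are short, and its running time is polylogarithmic when lengths and profits are polynomially bounded. One may hope to raise the ratio, to cut the running time, or both. We show where these hopes end.

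Call an input *nested two-choice* if every processor has one job and at most two resources, every job fills its window, and any two windows are disjoint or nested. Let $c=2\sqrt2-2$. Ratios refer to expected profit. On this class we prove the following.

- Ratio $c+\epsilon$ requires $\Omega(\log n/\log(1/\epsilon))$ rounds, even with unbounded messages. The hard inputs have two lengths and two profits, and their degrees, lengths and profits are $O(1/\epsilon^2)$ (Theorem 1).
- Ratio $c-\epsilon$ can be achieved in $O(1/\epsilon^2)$ rounds. For fixed $\epsilon$, messages have a constant number of words and local computation is polynomial (Theorem 2).
- For an absolute constant $\delta>0$, ratio $1-\delta$ with $\beta$-bit messages requires $\Omega(n/(\beta\,\mathrm{polylog}\,n))$ rounds, even with lengths and profits $O(n)$ (Theorem 3).

With unbounded messages and local computation, $O(\log n)$ rounds suffice for any fixed ratio below 1. Thus the complexity of this class jumps from $O(1)$ to $\Theta(\log n)$ exactly at $c$. Both lower bounds apply to the general problem of [21]. In particular, no algorithm with polylogarithmic running time and message size is an approximation scheme for it. We do not determine the threshold of the general problem, and we do not compute $\delta$.

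The first lower bound rests on one feature of scheduling: a long job obstructs many short ones at once, so it cannot adapt to all of them. The main difficulty is to show that nothing worse can happen. Rounding a fractional schedule creates correlations between resources, through short cycles and through arbitrarily long chains of nested windows. Our rounding never computes these correlations. When a job inspects its second resource, it redraws the coins that it saw while inspecting the first. This makes the two inspections independent, and a disjointness invariant shows that it never causes a conflict.

**Related work:** The algorithm of [21] distributes the sequential $1/2$-approximation of [3]. Chakaravarthy, Roy and Sabharwal [7] improved its ratio to $1/(4+\epsilon)$ in polylogarithmic time. Sequentially, $1-1/e$ is known for jobs that fill their windows [5].

To our knowledge, the best lower bound available for the problem was the $\Omega(\sqrt{\log n/\log\log n})$ bound that it inherits from matching [16]. Matching itself has a $1/(2+\epsilon)$-approximation in $O(\log n/\log^2\log n)$ rounds [9]. Logarithmic lower bounds from graphs of high girth are known for vertex cover, independent set and maximum cut [8, 13]. We use the same method, with a construction tuned to reach the exact constant.

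The number $2\sqrt2-2$ is known from online rounding. Naor, Srinivasan and Wajc [19] proved that fractional matchings cannot be rounded online with a better ratio. Pollner, Saberi and Wikum [22] attained it for two-stage matching. Buchbinder, Naor and Wajc [6] gave an online rounding for two choices, which attains it after scaling. That scheme is sequential and uses the joint distribution of earlier decisions, so it does not give a local algorithm. Our use of independent copies recalls the proof of the inequality of van den Berg and Kesten [4], and truncating a backward recursion is as in [20].

Theorem 3 uses the two-party method, which [2] combined with error-correcting codes to get hardness of approximation. We add assignment testers [10]. A different use of PCPs with set disjointness appears in [1].

## 2. PRELIMINARIES

Time consists of integer slots. (Slot $\tau$ can be read as the closed interval $[2\tau,2\tau+1]$ in the notation of [21].) There are $n$ processors with distinct identifiers. Two processors are neighbours if they have access to a common resource.

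**Definition 1 (Nested two-choice inputs)** *Each processor holds one job $j$. The job has a positive integer profit $p_j$, a set $\mathcal R_j$ of one or two resources, and a window $W_j$ of consecutive slots. If scheduled, it occupies all of $W_j$ on one resource of $\mathcal R_j$. Any two windows are disjoint, or one contains the other.*

We identify a processor with its job. Initially it knows its job, its neighbours and $n$. At the end it announces where its job runs, if anywhere. A randomized algorithm has *ratio* $\alpha$ if its schedule is always feasible and has expected profit at least $\alpha\cdot OPT$ on every input. The lower bounds allow shared randomness and unbounded local computation. They also cover algorithms that succeed with probability $1-o(1)$, since conflicting jobs can withdraw in one more round.

The $O(\log n)$ upper bound quoted above is standard. The clustering of [17] takes $O(\log n/\epsilon)$ rounds, deletes each processor with probability at most $\epsilon$, and leaves components of weak diameter $O(\log n/\epsilon)$. Different components share no resource. Solving each one exactly gives ratio $1-\epsilon$.

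We shall use the identity

$$c^2/4=1-c. \tag{1}$$

## 3. IP AND LP FORMULATIONS

As in [21], an *instance* is one way to schedule a job. Here it is a pair $I=(j,u)$ with $u\in\mathcal R_j$. For a vector $x$ indexed by instances let $s_j(x)=\sum_{u\in\mathcal R_j}x_{(j,u)}$. The problem is

$$\max\ \sum_j p_j\,s_j(x) \tag{IP}$$

$$\text{s.t.}\quad \sum_{j:\ u\in\mathcal R_j,\ \tau\in W_j}x_{(j,u)}\le1\quad\text{for every resource }u\text{ and slot }\tau, \tag{2}$$

$$s_j(x)\le1\quad\text{for every job }j, \tag{3}$$

with $x_I\in\{0,1\}$. The relaxation (LP) only asks that $x_I\ge0$.

## 4. THE LOWER BOUND

We build two random inputs that look the same locally but have different optima. Both come from a Ramanujan graph.

**Fact 1 ([18])** *Let $d-1$ be a prime congruent to 1 modulo 4. For infinitely many $m$ there is a connected $d$-regular graph $G=(V,E)$ on $m$ vertices, with girth $g\ge\frac23\log_{d-1}m$, whose adjacency eigenvalues other than $d$ have absolute value at most $2\sqrt{d-1}$.*

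Fix such a graph, an orientation of its edges, and a proper edge colouring $\chi:E\to\{1,\dots,d+1\}$. Let $w=\lceil cd/2\rceil$ and $\omega=w/d$. For $\sigma\in\{0,1\}^E$ define the input $\mathcal I(\sigma)$ as follows.

- Each vertex $v$ has two resources, $(v,0)$ and $(v,1)$. It also has a *long job* with access to both, window $\{1,\dots,d+1\}$ and profit $w$.
- Each edge $e=(u,v)$ has two *short jobs* $(e,s)$, $s\in\{0,1\}$, with window $\{\chi(e)\}$ and profit 1. Job $(e,s)$ has access to $(u,s)$ and $(v,s\oplus\sigma_e)$.

This is a nested two-choice input with $m$ long jobs and $dm$ short jobs. Identifiers do not depend on $\sigma$. Each resource is accessible to exactly one short job per incident edge. Since $\chi$ is proper, short jobs never conflict with each other.

For $z\in\{0,1\}^V$ and $e=(u,v)$, put $\sigma^0_e=z_u\oplus z_v$ and $\sigma^1_e=z_u\oplus z_v\oplus1$.

**Lemma 1** *For every $z$,*

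$$OPT(\mathcal I(\sigma^1))=dm(1+\omega),\qquad OPT(\mathcal I(\sigma^0))\le dm\left(1+\omega^2+1/\sqrt d\right).$$

**PROOF.** In $\mathcal I(\sigma^1)$, run the long job of each $v$ on $(v,z_v)$. For $e=(u,v)$, the first resource of $(e,s)$ is occupied exactly when $s=z_u$, and the second exactly when $s=z_u\oplus1$. So every short job has a free resource, and all jobs can be scheduled.

Now take any schedule of $\mathcal I(\sigma^0)$. For $i\in\{0,1\}$ let $S_i$ be the set of vertices $v$ whose long job runs on $(v,z_v\oplus i)$. Write $|S_0|+|S_1|=\mu m$. If $e=(u,v)$ lies inside $S_i$, both resources of $(e,z_u\oplus i)$ are occupied, and that job is lost.

Split the indicator vector of $S_i$ into a constant vector and a vector orthogonal to it. The eigenvalue bound shows that the number $e(S_i)$ of edges inside $S_i$ satisfies

$$2e(S_i)\ge d|S_i|^2/m-2\sqrt d\,|S_i|.$$

Since $|S_0|^2+|S_1|^2\ge\mu^2m^2/2$, at least $dm(\mu^2/4-1/\sqrt d)$ short jobs are lost. The profit is therefore at most

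$$dm\left(1+\omega\mu-\mu^2/4+1/\sqrt d\right),$$

and $\omega\mu-\mu^2/4\le\omega^2$. ■

**Lemma 2** *Let $z$ be uniformly random. An algorithm that runs for $R$ rounds, where $4R+5<g$, has the same expected profit on $\mathcal I(\sigma^0)$ and on $\mathcal I(\sigma^1)$.*

**PROOF.** Let the *home* of a long job be its vertex, and that of a short job the tail of its edge. A job only uses resources within distance 1 of its home. Hence neighbouring jobs have homes within distance 2. Moreover, the initial knowledge of a job depends on $\sigma$ only through the edges within distance 2 of its home.

The output of a job after $R$ rounds is thus determined by the random bits and by $\sigma$ on the ball of radius $2R+2$ around its home. This ball induces a tree, because $g>4R+5$. On the edges of a tree both $\sigma^0$ and $\sigma^1$ are uniformly distributed. So each job is scheduled with the same probability in the two cases. ■

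These two lemmas give our first theorem.

**Theorem 1** *For every $0<\epsilon<1-c$ and infinitely many $n$, every algorithm with ratio $c+\epsilon$ needs $\Omega(\log n/\log(1/\epsilon))$ rounds. This holds with unbounded messages, on nested two-choice inputs with two lengths and two profits whose degrees, lengths and profits are $O(1/\epsilon^2)$.*

**PROOF.** Choose $d$ as in Fact 1 with $4/\epsilon^2\le d=O(1/\epsilon^2)$. By (1),

$$1+\omega^2=c(1+\omega)+(\omega-c/2)^2,$$

and $|\omega-c/2|\le1/d$. If $4R+5<g$, Lemmas 1 and 2 bound the ratio of an $R$-round algorithm by

$$\frac{1+\omega^2+1/\sqrt d}{1+\omega}<c+\frac2{\sqrt d}\le c+\epsilon.$$

Hence $R\ge(g-5)/4$. Since $n=m(d+1)$, the claim follows for large $m$. ■

## 5. THE DISTRIBUTED ALGORITHM

We now show that $c$ cannot be lowered on nested two-choice inputs. The algorithm has a fractional stage and a rounding stage. Let $0<\epsilon<1/2$, $\eta=\epsilon/2$ and $T=\lceil32/\eta^2\rceil$. Let $H=O(\log(1/\epsilon))$ be the least integer with $c^H\le\eta/(T(T+1))$.

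The fractional stage is the Frank–Wolfe method [11] applied to

$$\Phi(x)=\sum_jp_j\,\phi(s_j(x)),\qquad \phi(0)=0,\quad \phi'(s)=\min\{1,\max\{0,(1-s)/\eta\}\}.$$

The function $\phi$ is concave, $\phi(s)\le\min\{s,1\}$, and $\phi(1)=1-\eta/2$. The users of a resource are mutual neighbours. With a fixed rule for ties, they can all carry out the same computation on its behalf.

**Algorithm 1** The distributed algorithm

```
   /* Fractional Stage */
1: x^0 := 0
2: for t = 0 to T-1 do
3:    each job sends its description and its entries of x^t to its neighbours
4:    on each resource, find a maximum-weight set of instances with disjoint
      windows, where an instance of job j weighs p_j φ'(s_j(x^t));
      let q^t be the incidence vector of the union of these sets
5:    x^{t+1} := (1 - γ_t) x^t + γ_t q^t,  where γ_t = 2/(t+2)
6: end for
7: for each instance I of each job j:  x_I := x^T_I / max{1, s_j(x^T)}
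8: discard all instances with x_I = 0
   /* Rounding Stage */
9: schedule I if I is taken and Pass(I) has depth at most H
```

It remains to explain line 9. From now on "instance" means an instance that was not discarded.

Order the jobs by decreasing length, breaking ties by identifier. The *predecessors* of $I=(j,u)$ are the instances on $u$ of earlier jobs whose windows meet $W_j$. These windows contain $W_j$. The last predecessor is the *parent* of $I$, and its own predecessors are exactly the other predecessors of $I$. If $j$ has a second instance we call it the *sibling* of $I$ and denote it by $I'$.

Put

$$y_I=c\,x_I,\qquad a_I=1-\sum_{K\text{ predecessor of }I}y_K.$$

The vector $x$ is feasible for (LP) (Observation 1 below), so $a_I\ge1-c+y_I$. If $j$ has one instance let $r_j=0$. If it has two, let $r_j$ be the smallest nonnegative root of

$$2r=(y_I+r)(y_{I'}+r). \tag{4}$$

This is where the value of $c$ matters. At $r=0$ the left side of (4) is the smaller one. At $r=1-c$ the right side is at most $(1-c/2)^2$, because $y_I+y_{I'}\le c$. By (1) this equals $2(1-c)$, which is the left side. So the root exists and $r_j\le1-c$. Consequently

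$$b_I=(y_I+r_j)/a_I$$

lies in $[0,1]$.

Each job $j$ owns the following independent *coins*:

- for each instance $I$ of $j$, a bit $B_I$ that equals 1 with probability $b_I$;
- if $j$ has two instances, a fair coin $C_j$ that names one of them;
- for each coin $\zeta$ owned by an earlier job, a *spare* $\zeta^{(j)}$ with the same distribution as $\zeta$.

Only a bounded number of each job's spares will have to be drawn. We define two procedures for each instance $I$ of each job $j$. Intuitively, Free($I$) says that the resource is available to $I$, and Pass($I$) says that it is still available after $I$.

**Algorithm 2** The two tests

```
Free(I): if I has no predecessor return true, else return Pass(parent of I)

Pass(I):
(a) run Free(I), and let Q be the set of coins that it reads;
    if it returns false, return false
(b) if B_I = 0, return true
(c) if I has no sibling, or C_j = I, or B_{I'} = 0, return false
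(d) return Free(I'), run with every coin ζ in Q replaced by its spare ζ^(j)
```

Formally, both procedures are decision trees, evaluated on an assignment $\xi$ of values to the coins. Step (d) evaluates Free($I'$) on the assignment $\xi'$ obtained from $\xi$ by overwriting each $\zeta\in Q$ with the value of $\zeta^{(j)}$. A read of such a $\zeta$ counts as a read of $\zeta^{(j)}$. Note that Free($I$) reads only coins of jobs earlier than $j$.

**Definition 2** *An instance $I$ is* taken *if Free($I$) is true and Pass($I$) is false. The* depth *of an evaluation is the largest number of executions of step (d) in progress at the same time.*

## 6. ANALYSIS

We start with the fractional stage.

**Observation 1** *The vector $x$ is feasible for (LP). Every instance has $x_I\ge1/(T(T+1))$, and every instance has fewer than $T$ predecessors.*

Indeed, $x^T=\sum_{t<T}\frac{2(t+1)}{T(T+1)}q^t$, and each $q^t$ is a 0–1 vector satisfying (2). Line 7 enforces (3) and divides by at most 2.

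**Lemma 3** $\sum_jp_js_j(x)\ge(1-\eta)OPT$.

**PROOF.** We follow the usual analysis of the method [14]. Let $\mathcal K$ be the convex hull of the 0–1 vectors satisfying (2). For such a 0–1 vector, all jobs with $s_j\ge1$ can be scheduled together, and $s_j\le2$. Hence $\sum_jp_js_j\le2\,OPT$ throughout $\mathcal K$, and

$$\sum_jp_j\big(s_j(q^t)-s_j(x^t)\big)^2\le2\sum_jp_j\big(s_j(q^t)+s_j(x^t)\big)\le8\,OPT. \tag{5}$$

Let $x^*$ be an optimal schedule and $h_t=\Phi(x^*)-\Phi(x^t)$. The vector $q^t$ maximizes $\nabla\Phi(x^t)\cdot q$ over $\mathcal K$. By concavity, $\nabla\Phi(x^t)\cdot(q^t-x^t)\ge h_t$. Since $\phi'$ is $(1/\eta)$-Lipschitz, (5) gives

$$h_{t+1}\le(1-\gamma_t)h_t+4\gamma_t^2\,OPT/\eta.$$

By induction, $h_t\le16\,OPT/(\eta(t+2))$ for $t\ge1$. So $h_T\le\eta\,OPT/2$. Finally $\Phi(x^*)=(1-\eta/2)OPT$, and $s_j(x)=\min\{1,s_j(x^T)\}\ge\phi(s_j(x^T))$. ■

The next lemma is the heart of the analysis. Fix a slot $\tau$, and let $j_1,j_2,\dots$ be the jobs whose windows contain $\tau$, in order. For a resource $u$, let $F^i_u$ be the procedure Pass($K$), where $K$ is the last instance on $u$ among those of $j_1,\dots,j_i$. If there is no such instance, $F^i_u$ returns true and reads nothing. Because windows are nested, Free($I$) is $F^{i-1}_u$ when $I=(j_i,u)$.

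**Lemma 4** *The following hold for every $i$ and every assignment $\xi$.*

1. *If $u\ne v$ and both $F^i_u$ and $F^i_v$ return true, then they read disjoint sets of coins.*
2. *At most one instance of $j_i$ is taken.*

**PROOF.** We use induction on $i$. Part 1 is trivial for $i=0$. Let $j=j_i$, and assume part 1 for $i-1$ and all assignments.

Suppose first that $j$ has instances $I,I'$ and that Free($I$) and Free($I'$) are both true. By induction they read disjoint sets. So step (d), in either direction, would replace no coin that it reads, and would return true. Therefore

$$\text{Pass}(I)\text{ is true}\iff B_I=0\ \text{ or }\ (C_j=I'\text{ and }B_{I'}=1),$$

and symmetrically for $I'$. Both can be false only if $B_I=B_{I'}=1$ and $C_j$ names both instances, which is impossible. This proves part 2.

Both can be true only if $B_I=B_{I'}=0$. In that case each reads the coins of its own Free test and its own bit, and these sets are disjoint. Since Pass implies Free, this proves part 1 when $j$ has instances on both $u$ and $v$.

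If $j$ has an instance on neither resource, there is nothing to prove. So let $I=(j,u)$ be an instance, and let $j$ have none on $v$. Suppose that Pass($I$) and $F^i_v=F^{i-1}_v$ are both true. Let $Z$ be the set read by $F_v^{i-1}$. It contains no coin of $j$, and by induction it is disjoint from the set $Q$ read in step (a).

Only step (d) remains. If it is executed, then Free($I'$) is true on $\xi'$. The assignments $\xi$ and $\xi'$ differ only on $Q$, so on $\xi'$ the procedure $F^{i-1}_v$ again reads $Z$ and returns true. By the induction hypothesis *applied to $\xi'$*, Free($I'$) asks for no coin of $Z$. The coins actually read in step (d) are coins that it asks for, or spares owned by $j$. None of them lies in $Z$. ■

**Observation 2** *The taken instances form a feasible schedule.*

By Lemma 4 no job is taken twice. If two instances overlap on a resource, one of them, $K$, is a predecessor of the other, $I$. If $K$ is taken then Pass($K$) is false. This value propagates from parent to child through step (a), so Free($I$) is false.

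**Lemma 5** *Free($I$) is true with probability $a_I$, and $I$ is taken with probability $y_I$.*

**PROOF.** We use induction on the order of the jobs. If $I$ has no predecessor then $a_I=1$. If its parent is $K$, then Pass($K$) is true with probability $a_K-y_K=a_I$. This proves the first claim, and likewise for $I'$.

If $I$ has no sibling, it is taken with probability $a_Ib_I=y_I$. Otherwise step (d) is reached with probability $a_Ib_Ib_{I'}/2$. Condition on all values read before this step. The earlier coins outside $Q$ are unread, and so are the spares of $j$. Hence, on the coins of earlier jobs, $\xi'$ has the original product distribution. So step (d) returns true with probability $a_{I'}$. By (4), $I$ is taken with probability

$$a_Ib_I-\tfrac12a_Ib_I\,a_{I'}b_{I'}=(y_I+r_j)-r_j=y_I.\qquad■$$

The next lemma shows that the recursion is shallow, however deeply the windows are nested.

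**Lemma 6** *Pass($I$) has depth at least $h$ with probability at most $c^h$.*

**PROOF.** Let $K,K'$ be the two instances of a job $k$. Equation (4) can be written

$$r_k(2-y_K-y_{K'}-r_k)=y_Ky_{K'}.$$

The factor in parentheses is at least $2-c-(1-c)=1$, so $r_k\le y_Ky_{K'}$. Since $a_{K'}\ge y_{K'}$, the procedure Pass($K$) reaches step (d) with probability

$$\tfrac12a_Kb_Kb_{K'}=r_k/a_{K'}\le y_K.$$

We now use induction on $h$, the case $h=0$ being trivial. In an evaluation of Pass($I$), each outermost execution of step (d) belongs to Pass($K$), where $K$ is $I$ or a predecessor of $I$. As in Lemma 5, given that this step is reached, the inner call runs on an assignment with the original distribution. That call is trivial or is a Pass procedure, so it has depth at least $h-1$ with probability at most $c^{h-1}$. By (2), the values $y_K$ of these instances sum to at most $c$. A union bound completes the proof. ■

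We now bound the communication in the rounding stage. Let $N_0(j)$ consist of $j$ and the jobs owning predecessors of its instances, and let $N_{h+1}(j)=\bigcup_{k\in N_0(j)}N_h(k)$. By Observation 1, $|N_H(j)|\le(2T)^{H+1}$. All these jobs are within $H+1$ hops of $j$.

An evaluation for $j$ that is aborted when its depth exceeds $H$ involves only jobs of $N_H(j)$. Each coin that it reads is some $B_K$ or $C_k$ with at most $H$ superscripts, one for each enclosing step (d) that replaced it. If job $k$ owns such a coin, all jobs in the coin's name lie in $N_H(k)$.

So in $O(H)$ rounds every job $k$ can learn $N_H(k)$ and draw its coins with such names. Their number depends only on $\epsilon$. In $O(H)$ further rounds every job $j$ collects the coins drawn in $N_H(j)$ and executes line 9. Let a *word* hold an identifier, a resource name, a slot or a profit. Each message has a number of words that depends only on $\epsilon$. Line 4 is weighted interval scheduling, which takes polynomial time.

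**Theorem 2** *For every $0<\epsilon<1/2$ there is a randomized algorithm for nested two-choice inputs with ratio $c-\epsilon$ that takes $O(1/\epsilon^2)$ rounds. For fixed $\epsilon$, messages have $O(1)$ words and local computation is polynomial.*

**PROOF.** The number of rounds is $T+O(H)$. Only taken instances are scheduled, so the schedule is feasible. By Lemmas 5 and 6, Observation 1 and the choice of $H$, instance $I$ is scheduled with probability at least

$$y_I-c^{H+1}\ge(1-\eta)y_I.$$

By Lemma 3 the expected profit is at least $c(1-\eta)^2OPT\ge(c-\epsilon)OPT$. ■

**Remark.** Suppose that jobs have two resources and fixed profits but arbitrary windows, and that messages and local computation are unbounded. Let line 4 choose a heaviest set of jobs that fit on the resource. The proof of Lemma 3 is unchanged. Now let each resource independently pick its set from $q^t$ with probability $2(t+1)/(T(T+1))$, as in the rounding of [5]. A job is picked with probability at least $\frac34\min\{1,s_j(x^T)\}$. For this wider class, then, the supremum of the ratios achievable in constant time lies between $3/4$ and $c$.

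## 7. SHORT MESSAGES

Theorem 1 leaves room for an approximation scheme with the polylogarithmic running time and message size of [21]. We now rule this out. We use the assignment tester of [10, § 9], with its constant-size constraints rewritten as clauses.

**Fact 2** *There are constants $\gamma>0$ and $\kappa$ with the following property. For every Boolean circuit of size $s$ with $m\le s$ inputs there is a 3-CNF formula $\psi(x,x')$ with $O(s\log^\kappa s)$ clauses such that:*

1. *if the circuit accepts $x$, then some $x'$ satisfies $\psi(x,x')$;*
2. *if $x$ is at Hamming distance at least $m/16$ from every accepted input, then every $x'$ violates at least a $\gamma$ fraction of the clauses.*

Let $n$ be large, $M=\lfloor n/40\rfloor$ and $t=\lfloor M/\log^{\kappa+2}M\rfloor$. Fix a binary code with $t+2$ codewords, length $m=O(\log t)$ and distance at least $m/4$. Alice and Bob hold sets $X,Y\subseteq\{1,\dots,t\}$ and want to know whether they intersect. This takes $\Omega(t)$ bits, even with shared randomness and error probability $1/4$ [15].

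Alice applies Fact 2 to a circuit of size $O(tm)$ that accepts exactly the codewords indexed by $X\cup\{t+1\}$. She repeats the clauses as evenly as possible until there are exactly $M$. This at worst halves $\gamma$. She then replaces each clause $a\vee b\vee e$ by the ten clauses of [12], using a new variable $f$:

$$a,\ \ b,\ \ e,\ \ f,\ \ \bar a\vee\bar b,\ \ \bar a\vee\bar e,\ \ \bar b\vee\bar e,\ \ a\vee\bar f,\ \ b\vee\bar f,\ \ e\vee\bar f.$$

The best choice of $f$ satisfies seven of them if the original clause holds, and six otherwise. Each has weight 1. Bob does the same with $Y\cup\{t+2\}$, on his own variables, writing $y$ in place of $x$.

For $i\le m$ we add a variable $z_i$ and four clauses of weight $W=\lceil M/m\rceil$. Alice holds $z_i$ and the clauses $x_i\vee\bar z_i$ and $\bar x_i\vee z_i$. Bob holds $y_i\vee\bar z_i$ and $\bar y_i\vee z_i$.

The formula becomes a nested two-choice input as follows.

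- Every literal is a resource.
- Every clause is a job with access to its literals. It has a one-slot window of its own in $\{1,\dots,n\}$, and its profit is its weight.
- Every variable is a long job with access to its two literals and window $\{1,\dots,n\}$. Its profit is one more than the total weight of the clauses containing the variable.

Each player has at most $14M+4m\le18M$ jobs. They add unused variables until Alice has $\lfloor n/2\rfloor$ jobs and Bob has the rest. Let $\Lambda$ be the total profit of the long jobs, and put $U=\Lambda+14M+4mW$. The clauses have total weight at most $28M$, so $U\le n+84M\le200M$. Let $\gamma'=\min\{\gamma/2,1/8\}$.

**Lemma 7** *If $X\cap Y\neq\emptyset$ then $OPT=U$. Otherwise $OPT\le U-\gamma'M$.*

**PROOF.** A missing long job can be inserted without loss, by evicting the clause jobs from one of its resources. So some optimal schedule runs all long jobs. Call a literal true if its resource has no long job. A clause job can then run exactly when its clause is satisfied. Hence $OPT$ is $\Lambda$ plus the maximum satisfiable weight, and that weight is at most $14M+4mW$.

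If the sets share an element, set $x=y=z$ to its codeword. Fact 2 extends this to an assignment that reaches the bound.

Suppose the sets are disjoint, and take any assignment. If $x$ is at distance at least $m/16$ from all of Alice's codewords, it loses at least $\gamma M/2$. The same holds for $y$ and Bob. Otherwise $x$ and $y$ are close to different codewords, so they differ in at least $m/8$ positions. Each such position violates a clause of weight $W$, for a total loss of at least $M/8$. ■

**Theorem 3** *There is a constant $\delta>0$ such that every algorithm with ratio $1-\delta$ and $\beta$-bit messages needs $\Omega(n/(\beta\,\mathrm{polylog}\,n))$ rounds. This holds on nested two-choice inputs with two lengths, and with lengths and profits $O(n)$.*

**PROOF.** Let $\delta=\gamma'/800$, and suppose the algorithm takes $R$ rounds. The only resources used by both players are the $2m$ literals $z_i,\bar z_i$. Each is used by two jobs of Alice and one of Bob, whose identifiers we fix in advance. So $4m$ links join the two sides, and the players can simulate the algorithm with $8m\beta R$ bits. With $O(\log n)$ more bits they learn $U$ and the profit of the schedule. They report an intersection if the profit exceeds $U-\gamma'M$.

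By Lemma 7 they never err on disjoint sets. On intersecting sets the difference between $U$ and the profit is nonnegative, with expectation at most $\delta U\le\gamma'M/4$. By Markov's inequality they err with probability at most $1/4$. Therefore $8m\beta R+O(\log n)=\Omega(t)$, which gives

$$\beta R=\Omega(n/\log^{\kappa+3}n).\qquad■$$

For $\beta=\Theta(\log n)$ and unbounded local computation, this is tight up to polylogarithmic factors. All job descriptions of a connected component can be broadcast within it in $O(n)$ rounds.
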